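# SHARP NORM BOUNDS FOR WEAK LIMITS OF SPLIT FEASIBILITY ALGORITHMS WITH SMALL SUMMABLE REGULARIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Several algorithms for the split feasibility problem contain a Tikhonov term with summable parameters $\alpha_n$ and converge weakly to an unspecified solution $z(\alpha)$. We compare $z(\alpha)$ with the limit $\bar z$ obtained without that term. Fix a consistent problem and a starting point. For the hybrid extragradient-like algorithm of Ceng, Wong and Yao, and for the CQ algorithm, we prove that $\|z(\alpha)\|\le(4-2\sqrt2)\|\bar z\|+o(1)$ as $\sup_n\alpha_n\to0$. For the CQ algorithm with a constant parameter that is eventually switched off, the constant improves to $9/8$. Both constants are best possible in infinite dimensions, already for systems of linear inequalities. The constant is $1$ when the unregularized iterates converge in norm.

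*2020 Mathematics Subject Classification.* 47J25, 47H09, 65J20, 65K05.

*Key words and phrases.* Split feasibility problem, Tikhonov regularization, minimum-norm solution, weak convergence, superiorization.

## 1. Introduction

Fix real Hilbert spaces $\mathcal H_1,\mathcal H_2$, a nonzero bounded linear operator $A:\mathcal H_1\to\mathcal H_2$, and nonempty closed convex sets $C\subset\mathcal H_1$, $Q\subset\mathcal H_2$. The split feasibility problem (SFP) of Censor and Elfving [12] asks for a point of
$$\Gamma=\{x\in C: Ax\in Q\}.$$
Put
$$f(x)=\tfrac12\|Ax-P_QAx\|^2,\qquad f_\varepsilon(x)=f(x)+\tfrac\varepsilon2\|x\|^2 .$$
Byrne's CQ algorithm [9] is the projected gradient method for $f$. Xu [19] and Ceng, Ansari and Yao [10] studied variants which use $f_{\alpha_n}$ at step $n$. Two regimes occur. Suitable slowly decreasing parameters give norm convergence to the minimum-norm solution. Summable parameters give weak convergence to some solution.

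Ceng, Wong and Yao [11] treat both regimes. For the second, they take a $\mu$-strictly pseudocontractive mapping $S:C\to C$ with $\Omega:=\mathrm{Fix}(S)\cap\Gamma\ne\emptyset$, a point $x_0\in C$, and the algorithm
$$
\begin{cases}
y_n=(1-\beta_n)x_n+\beta_nP_C(x_n-\lambda\nabla f_{\alpha_n}(x_n)),\\
x_{n+1}=\sigma_nx_n+(\gamma_nI+\delta_nS)P_C(y_n-\lambda\nabla f_{\alpha_n}(y_n)).
\end{cases}\tag{1.1}
$$
We assume throughout that $\Omega\neq\emptyset$, that $0<\lambda<2/\|A\|^2$, and that $\beta_n,\sigma_n,\gamma_n,\delta_n\in[0,1]$ satisfy
$$
\begin{gathered}
\sigma_n+\gamma_n+\delta_n=1,\qquad(\gamma_n+\delta_n)\mu\le\gamma_n,\qquad\sup_n\sigma_n<1,\\
\inf_n\sigma_n>0\ \text{ and }\ \inf_n\delta_n>0\quad\text{unless }S=I .
\end{gathered}\tag{1.2}
$$
This covers the setting of [11, Theorem 3.6], with the bounds imposed from $n=0$ on. The choice $S=I$, $\mu=0$, $\beta_n=\sigma_n=0$ gives the regularized CQ algorithm.

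Call a summable nonnegative sequence $\alpha=\{\alpha_n\}$ a *schedule*, and put $|\alpha|=\sup_n\alpha_n$. Let $z(\alpha)$ be the weak limit of (1.1), and let $\bar z=z(0)$ be the limit without regularization. The convergence theorem in [11] says the same thing about both points, namely that they lie in $\Omega$. Since the Tikhonov term is there to favor small norms, we ask:

*Does a small summable regularization produce a solution of smaller norm than no regularization? If not, how much larger can the norm be?*

The answer depends on the gap between weak and norm convergence. With all other data fixed, we prove that
$$\|z(\alpha)\|\le(4-2\sqrt2)\,\|\bar z\|+o(1)\qquad(|\alpha|\to0).$$
This follows from Theorem 3.1, which places $z(\alpha)$ asymptotically in an explicit ball. For the CQ algorithm with a constant parameter that is switched off after finitely many steps, Theorem 3.3 gives a smaller ball and the constant $9/8$. Theorem 3.7 and Corollary 3.8 show that both radii and both constants are optimal in infinite dimensions. Thus, on one fixed problem, arbitrarily small regularization parameters can raise the norm of the limit by 17 percent. This cannot happen if the unregularized iterates converge in norm (Proposition 3.4).

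Our question is an instance of the guarantee question for superiorization, which asks whether summable perturbations aimed at reducing a target function do reduce its value at the limit [1, 3, 4, 13, 14]. It is also related to the description of small weight decay in $\mathbb R^d$ by Boursier, Pesme and Dragomir [6]. We know of no earlier sharp comparison of the two limits when convergence is only weak. Remarks 3.9 compare these works with ours.

## 2. Preliminaries

Let $p=P_\Omega0$ be the minimum-norm point of the closed convex set $\Omega$, and let $\{\bar x_n\}$ be the sequence (1.1) with $\alpha=0$. Write
$$L=\|A\|^2,\qquad G_\varepsilon=P_C(I-\lambda\nabla f_\varepsilon),\qquad G=G_0,\qquad S_n=\frac{\gamma_nI+\delta_nS}{1-\sigma_n}.$$
Then (1.1) reads $x_{n+1}=T_n^{\alpha_n}x_n$, where
$$T_n^\varepsilon x=\sigma_nx+(1-\sigma_n)S_nG_\varepsilon\big((1-\beta_n)x+\beta_nG_\varepsilon x\big).$$
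All regularization parameters are taken small enough that $\lambda(L+2\varepsilon)\le2$. We use the residual
$$\rho(x)=\|x-Gx\|+\|x-Sx\|.$$

**Lemma 2.1** (see [5], [11, Sections 1 and 2], [19]).

(i) *The function $f$ is convex, $\nabla f=A^*(I-P_Q)A$ is $1/L$-inverse strongly monotone, and $\mathrm{Fix}(G)=\Gamma$. The mapping $I-\lambda'\nabla f$ is nonexpansive for $0\le\lambda'\le2/L$.*

(ii) *Each $S_n:C\to C$ is nonexpansive.*

(iii) *If $w_i\in C$, $w_i\rightharpoonup w$ and $\rho(w_i)\to0$, then $w\in\Omega$.*

(iv) *A sequence converges weakly if all its weak cluster points lie in $\Omega$ and its distance to each point of $\Omega$ converges.*

**Lemma 2.2** (see [7, Chapter III]). *Let $D$ be a closed convex set, with normal cones $N_D$, and let $w\in D$. There is a unique Lipschitz curve $u(t)=U_D(t)w$ in $D$ such that*
$$u(0)=w,\qquad-\dot u(t)-u(t)\in N_D(u(t))\quad\text{for almost every }t\geq0.$$
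*The norm $\|u(t)\|$ is nonincreasing. Moreover, $\|u(t)-P_D0\|\le e^{-t}\|w-P_D0\|$, and $\|\dot u(t)\|\le e^{-t}\|w\|$ almost everywhere.*

We shall also use the identity
$$\|x-qy-(1-q)p\|^2=q\|x-y\|^2+(1-q)\|x-p\|^2-q(1-q)\|y-p\|^2.\tag{2.1}$$

By Lemma 2.1(i), $G_\varepsilon$ is $(1-\lambda\varepsilon)$-Lipschitz, and $\|G_\varepsilon p-p\|\le\lambda\varepsilon\|p\|$. Hence $G_\varepsilon$, $S_n$ and $T_n^\varepsilon$ are nonexpansive self-mappings of
$$B=\big\{x\in C:\|x-p\|\le\max\{\|x_0-p\|,\|p\|\}\big\}.$$
Below, $K$ denotes positive constants that depend neither on $n$ nor on the regularization parameters. Clearly
$$\|T_n^\varepsilon x-T_n^{\varepsilon'}x\|\le K|\varepsilon-\varepsilon'|,\qquad x\in B.\tag{2.2}$$

**Lemma 2.3.** *Let $x,x'\in B$ and $\tau=\lambda(1-\sigma_n)(1+\beta_n)\varepsilon$. Then*
$$\|T_n^\varepsilon x-T_n^0x'\|^2\le\|x-x'\|^2-2\tau\langle x,x-x'\rangle+K\varepsilon\big(\varepsilon+\rho(x)+\rho(x')\big),\tag{2.3}$$
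$$K^{-1}\rho(x)^2\le\|x-p\|^2-\|T_n^\varepsilon x-p\|^2+K\varepsilon.\tag{2.4}$$

*Proof.* Put $d=(x-G_\varepsilon x)-(x'-Gx')$, $g=\nabla f(x)-\nabla f(x')$ and $c=1-\lambda L/2>0$. Inverse strong monotonicity gives
$$-\langle g,x-x'-d\rangle\le-\|g\|^2/L+\|g\|\|d\|\le L\|d\|^2/4 .$$
Since $P_C$ is firmly nonexpansive, it follows that
$$
\begin{aligned}
\|G_\varepsilon x-Gx'\|^2&\le\|x-x'\|^2-c\|d\|^2-2\lambda\varepsilon\langle x,x-x'-d\rangle\\
&\le\|x-x'\|^2-2\lambda\varepsilon\langle x,x-x'\rangle+K\varepsilon^2 .
\end{aligned}\tag{2.5}
$$
Let $y=(1-\beta_n)x+\beta_nG_\varepsilon x$ and $y'=(1-\beta_n)x'+\beta_nGx'$. By convexity and (2.5),
$$
\begin{aligned}
\|y-y'\|^2&\le\|x-x'\|^2-2\beta_n\lambda\varepsilon\langle x,x-x'\rangle+K\varepsilon^2,\\
\|T_n^\varepsilon x-T_n^0x'\|^2&\le\sigma_n\|x-x'\|^2+(1-\sigma_n)\big(\|y-y'\|^2-2\lambda\varepsilon\langle y,y-y'\rangle\big)+K\varepsilon^2 .
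\end{aligned}
$$
As $\|y-x\|\le\rho(x)+K\varepsilon$ and $\|y'-x'\|\le\rho(x')$, this proves (2.3).

By (2.2), it suffices to prove (2.4) for $\varepsilon=0$. Put $v=Gy$. The first line of (2.5) with $x'=p$, applied at $x$ and at $y$, gives
$$\|x-p\|^2-\|T_n^0x-p\|^2\ge(1-\sigma_n)\big(c\|x-y\|^2+c\|y-v\|^2+\sigma_n\|x-S_nv\|^2\big).$$
Now use (1.2) together with
$$\|x-Gx\|\le2\|x-y\|+\|y-v\|,\qquad\delta_n\|x-Sx\|\le\|x-S_nx\|\le\|x-S_nv\|+\|x-v\|.\qquad\square$$

For every schedule, (2.4) gives $\rho(x_n)\to0$, and (2.2) gives $\|x_{n+1}-w\|\le\|x_n-w\|+K\alpha_n$ for $w\in\Omega$. So, as in [11], Lemma 2.1 shows that the weak limit $z(\alpha)\in\Omega$ exists.

Inequality (2.3) identifies the natural time scale. Put
$$\tau_n=\lambda(1-\sigma_n)(1+\beta_n)\alpha_n,\qquad t_n=\sum_{j<n}\tau_j,\qquad q_n=e^{-t_n}.$$
Then $K^{-1}\alpha_n\le\tau_n\le K\alpha_n$. We call $t=\sum_n\tau_n$ the *mass* of the schedule and write $q=e^{-t}$.

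The symbol $o(1)$ denotes a quantity that tends to zero as $|\alpha|\to0$, uniformly in $n$ and in the schedule, whatever its mass. All other data stay fixed.

**Definition 2.4.** Numbers $E_n=E_n(\alpha)\ge0$ are *negligible* if
$$\Sigma(E):=\sup_n\sum_{j<n}e^{-(t_n-t_{j+1})}E_j=o(1).$$

In this case,
$$Y_0\le0,\quad Y_{n+1}\le e^{-2\tau_n}Y_n+E_n\ \ (n\geq 0)\qquad\Longrightarrow\qquad\sup_nY_n\le o(1).\tag{2.6}$$

**Lemma 2.5.** *Let $\{\omega_n\}$ be a nonnegative sequence independent of $\alpha$. The following are negligible:*

(i) *$\tau_n\cdot o(1)$, and in particular $\tau_n^2$;*

(ii) *$\tau_n\omega_n$, if $\omega_n\to0$;*

(iii) *$(1-q_{n+1})\omega_n$, if $\sum\omega_n<\infty$;*

(iv) *$\tau_n\rho(x_n)$;*

(v) *$\tau_n\langle p,p-x_n\rangle_+$.*

*Proof.* Comparison with an integral gives $\Sigma(\tau)\le K$, which proves (i). In (ii), for any $N$, the weighted sums are at most $K|\alpha|\sum_{n<N}\omega_n+K\sup_{n\ge N}\omega_n$. In (iii) they are at most $\sum_n\min\{1,K(n+1)|\alpha|\}\omega_n$, which tends to zero by dominated convergence.

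For (iv), put $D_n=\|x_n-p\|^2$. The inequality $\rho\le|\alpha|^{1/2}+|\alpha|^{-1/2}\rho^2$ and (2.4) give
$$\tau_n\rho(x_n)\le K|\alpha|^{1/2}(D_n-D_{n+1}+K\tau_n).$$
The weights $e^{-(t_n-t_{j+1})}$ are nondecreasing in $j$ and lie in $[0,1]$. Summation by parts therefore bounds the weighted sum of $D_j-D_{j+1}$ by $\sup_jD_j$. This proves (iv).

For (v), let
$$h(r)=\sup\{\langle p,p-x\rangle:x\in B,\ \rho(x)\le r\}\ge0 .\tag{2.7}$$
Since $\langle p,p-w\rangle\le0$ for $w\in\Omega$, weak compactness and Lemma 2.1(iii) give $h(r)\to0$ as $r\to0$. Also $\langle p,p-x_n\rangle_+\le h(r)+K\rho(x_n)/r$. Apply (iv), and then let $r\to0$. $\square$

## 3. Weak limits under summable regularization

Put
$$a=\|p\|,\qquad m=\langle p,\bar z-p\rangle\ge0 .$$
For $t\ge0$ and $q=e^{-t}$, define
$$
R(t)=\begin{cases}(1-q)a,&\text{if }(1-q)a^2\le qm,\\[2pt]
\sqrt{2q(1-q)m-q^2m^2/a^2},&\text{otherwise.}\end{cases}\tag{3.1}
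$$
Differentiation in each case shows that $Y=R^2$ is the solution of
$$Y'=-2Y+2\min\{(1-e^{-t})a^2,\ e^{-t}m\},\qquad Y(0)=0.\tag{3.2}$$
In particular, $R(t)$ is nondecreasing in $m$.

**Theorem 3.1.** *For algorithm (1.1) under conditions (1.2), and for schedules $\alpha$ of arbitrary mass $t$,*
$$\|z(\alpha)-q\bar z-(1-q)p\|\le R(t)+o(1).$$

*Proof.* The difference $\bar x_n-\bar z$ need not become small in norm. We therefore compare $x_n$ with a moving point:
$$c_n=q_n\bar x_n+(1-q_n)p,\qquad\Phi_n=\|x_n-c_n\|^2 .$$
Note that $\Phi_0=0$. The symbol $E_n$ denotes negligible terms, which may change from line to line.

**Step 1.** We claim that
$$\Phi_{n+1}\le e^{-2\tau_n}\Phi_n+2\tau_n\langle p,c_n-x_n\rangle+E_n.\tag{3.3}$$

Put $c_n'=q_{n+1}\bar x_n+(1-q_{n+1})p$ and $\omega_n=\|\bar x_n-p\|^2-\|\bar x_{n+1}-p\|^2$. The sequence $\{\omega_n\}$ is nonnegative, summable and independent of $\alpha$.

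Apply (2.3) to the pairs $(x_n,\bar x_n)$ and $(x_n,p)$, and add the results with weights $q_{n+1}$ and $1-q_{n+1}$. Using (2.1) on both sides, we get
$$
\begin{aligned}
\Phi_{n+1}\le{}&\|x_n-c_n'\|^2-2\tau_n\langle x_n,x_n-c_n'\rangle\\
&+(1-q_{n+1})\omega_n+K\tau_n\big(\tau_n+\rho(x_n)+\rho(\bar x_n)\big).
\end{aligned}
$$
The second line is negligible by Lemma 2.5. Since $c_n'=c_n-\tau_n(c_n-p)+O(\tau_n^2)$, the right side of the first line equals
$$\Phi_n-2\tau_n\langle x_n-c_n+p,\ x_n-c_n\rangle+O(\tau_n^2).$$
This proves (3.3).

**Step 2.** We claim that $\sqrt{\Phi_n}\le(1-q_n)a+o(1)$.

Let $\Theta_n=(\sqrt{\Phi_n}-(1-q_n)a)_+$. By (3.3) and the Cauchy–Schwarz inequality,
$$\Phi_{n+1}\le\big(e^{-\tau_n}\sqrt{\Phi_n}+(1-e^{-\tau_n})a\big)^2+E_n\le\big(e^{-\tau_n}\Theta_n+(1-q_{n+1})a\big)^2+E_n .$$
For $X,Z,E\ge0$ we have $\sqrt{(X+Z)^2+E}\le\sqrt{X^2+E}+Z$. Hence $\Theta_{n+1}^2\le e^{-2\tau_n}\Theta_n^2+E_n$, and (2.6) proves the claim.

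**Step 3.** We claim that $\Phi_n\le R(t_n)^2+o(1)$.

Step 2 gives $\langle p,c_n-x_n\rangle\le(1-q_n)a^2+o(1)$. On the other hand,
$$\langle p,c_n-x_n\rangle\le q_nm+|\langle p,\bar x_n-\bar z\rangle|+\langle p,p-x_n\rangle_+ .$$
After multiplication by $\tau_n$, the last two terms are negligible by Lemma 2.5(ii) and (v). Thus
$$\Phi_{n+1}\le e^{-2\tau_n}\Phi_n+2\tau_n\min\{(1-q_n)a^2,\ q_nm\}+E_n .$$
The forcing term in (3.2) is bounded and Lipschitz, so
$$R(t_{n+1})^2=e^{-2\tau_n}R(t_n)^2+2\tau_n\min\{(1-q_n)a^2,\ q_nm\}+O(\tau_n^2).$$
The claim follows from (2.6), applied to $\Phi_n-R(t_n)^2$.

Finally, $x_n-c_n\rightharpoonup z(\alpha)-q\bar z-(1-q)p$, and the norm is weakly lower semicontinuous. $\square$

**Corollary 3.2.** *Under the assumptions of Theorem 3.1,*
$$\|z(\alpha)\|\le\frac{2-q^2}{2-q}\,\|\bar z\|+o(1)\le(4-2\sqrt2)\,\|\bar z\|+o(1).$$

*Proof.* Put $b=\|\bar z\|$, $\Delta=b-a$ and $\vartheta=q(1-q)/(2-q)$. Since $m\le a\Delta$, Theorem 3.1 gives
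$$\|z(\alpha)\|\le b-(1-q)\Delta+R+o(1),$$
where $R$ is (3.1) evaluated at $m=a\Delta$. We show that $R\le(1-q)\Delta+\vartheta b$.

In the first case of (3.1) we have $a\le qb$. Therefore
$$R-(1-q)\Delta=(1-q)(2a-b)\le(1-q)(2q-1)b\le\vartheta b .$$
In the second case, $R^2=2q(1-q)b\Delta-q(2-q)\Delta^2$, and so
$$\big((1-q)\Delta+\vartheta b\big)^2-R^2=(\Delta-\vartheta b)^2\ge0.\tag{3.4}$$
It remains to note that
$$1+\vartheta=\frac{2-q^2}{2-q}=4-(2-q)-\frac2{2-q}\le4-2\sqrt2,$$
with equality at $q=2-\sqrt2$. $\square$

A *step schedule* has $\alpha_n=\varepsilon>0$ for $n<N$ and $\alpha_n=0$ for $n\ge N$, where $N\ge1$. For such schedules, the gradient structure of the CQ algorithm gives a smaller radius:
$$R_0(t)=\min\big\{(1-q)a,\ \sqrt{q(1-q)m}\big\}.\tag{3.5}$$

**Theorem 3.3.** *Let $S=I$ and $\beta_n=\sigma_n=0$. For step schedules, as $\varepsilon\to0$ and uniformly in $N$,*
$$\|z(\alpha)-q\bar z-(1-q)p\|\le R_0(t)+o(1),\qquad\|z(\alpha)\|\le\tfrac98\|\bar z\|+o(1).$$

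*Proof.* Put $\tau=\lambda\varepsilon$, $\theta=1-\tau$ and $\hat q=\theta^N$. Then $\hat q=q+o(1)$.

**Step 1.** We delay the regularization until $f$ is much smaller than $\varepsilon$.

Inverse strong monotonicity and convexity give
$$\|Gx-p\|^2\le\|x-p\|^2-\lambda(2-\lambda L)\langle\nabla f(x),x-p\rangle\le\|x-p\|^2-\lambda(2-\lambda L)f(x).$$
Hence $r_i:=\sum_{n\ge i}f(\bar x_n)\to0$. Take $i=\lceil\varepsilon^{-1/2}\rceil$ and $j=i+\lceil\sqrt{r_i}/\varepsilon\rceil$. Some integer $l\in[j,2j)$ satisfies $f(\bar x_l)\le r_i/j\le\varepsilon\sqrt{r_i}$. Thus
$$l\to\infty,\qquad l\varepsilon\to0,\qquad f(\bar x_l)=o(\varepsilon).$$
Put $w_n=G_\varepsilon^n\bar x_l$ for all $n\ge0$. By (2.2), both $w_N$ and $x_{N+l}=G^lG_\varepsilon^Nx_0$ are within $Kl\varepsilon$ of $G_\varepsilon^{N+l}x_0$. Therefore
$$\|w_N-x_{N+l}\|=o(1).\tag{3.6}$$

**Step 2.** We estimate $\Xi=w_N-\hat q\bar x_l-(1-\hat q)p$.

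Let $d_n=w_{n+1}-w_n$ and $b_n=\langle\nabla f(w_{n+1})-\nabla f(w_n),d_n\rangle\ge0$. Since $P_C$ is nonexpansive and $\|\nabla f\|^2\le2Lf$,
$$\|d_{n+1}\|^2\le\|d_n\|^2-\lambda(2\theta-\lambda L)b_n,\qquad\|d_0\|^2\le K\big(f(w_0)+\varepsilon^2\big)=o(\varepsilon).$$
It follows that $\sum_nb_n=o(\varepsilon)$ and $\rho(w_N)\le\|d_0\|+K\varepsilon=o(1)$.

Put $\xi_n=w_{n+1}-\theta w_n-\tau p=d_n+\tau(w_n-p)$. Test the projection $w_{n+1}=P_C(\theta w_n-\lambda\nabla f(w_n))$ against the point $\theta w_n+\tau p\in C$. Together with convexity of $f$, this gives
$$\|\xi_n\|^2+\tau\langle p,\xi_n\rangle\le-\lambda\langle\nabla f(w_n),\xi_n\rangle\le\lambda\big(\theta f(w_n)-f(w_{n+1})+b_n\big).$$
Sum over $n<N$ with weights $\theta^{N-1-n}$. The weights add up to $(1-\hat q)/\tau$, and the weighted sum of the $\xi_n$ is $\Xi$. The right sides add up to at most $\lambda(f(w_0)+\sum b_n)=o(\varepsilon)$. The Cauchy–Schwarz inequality now yields
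$$\|\Xi\|^2\le-(1-\hat q)\langle p,\Xi\rangle+o(1).$$
By (2.7) and $\rho(w_N)=o(1)$,
$$-\langle p,\Xi\rangle=\hat q\langle p,\bar x_l-p\rangle+\langle p,p-w_N\rangle\le qm+o(1).$$
Hence $\|\Xi\|^2\le q(1-q)m+o(1)$.

**Step 3.** We pass to the limit.

By (2.1) and nonexpansiveness of $G$, for all $n$,
$$\|G^nw_N-\hat q\bar x_{l+n}-(1-\hat q)p\|^2\le\|\Xi\|^2+\|\bar x_l-p\|^2-\|\bar x_{l+n}-p\|^2=\|\Xi\|^2+o(1).$$
By (3.6), $\|G^nw_N-x_{N+l+n}\|=o(1)$. Letting $n\to\infty$ gives the radius $\sqrt{q(1-q)m}$. The radius $(1-q)a$ comes from Step 2 of the proof of Theorem 3.1.

For the norm bound, let $\Delta=\|\bar z\|-a$. Then
$$R_0\le\sqrt{q(1-q)a\Delta}\le a/8+2q(1-q)\Delta .$$
Since $(1-q)(2q-1)\le1/8$, we conclude that
$$\|z(\alpha)\|\le\|\bar z\|+a/8+(1-q)(2q-1)\Delta+o(1)\le\tfrac98\|\bar z\|+o(1).\qquad\square$$

We next treat the norm-convergent case. The following proposition is a convex, discrete-time counterpart of the two-phase description in [6]. It is also a tool for our examples.

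**Proposition 3.4.** *Consider (1.1) under conditions (1.2).*

(i) *If $x_0\in\Omega$, then $\sup_n\|x_n-U_\Omega(t_n)x_0\|=o(1)$.*

(ii) *If $\bar x_n\to\bar z$ in norm, as happens when $\dim\mathcal H_1<\infty$, then $\|z(\alpha)-U_\Omega(t)\bar z\|=o(1)$. In particular, $\|z(\alpha)\|\le\|\bar z\|+o(1)$.*

*Proof.* (i) Let $u(s)=U_\Omega(s)x_0\in\Omega\cap B$, $\nu=-\dot u-u$ and $\Psi_n=\|x_n-u(t_n)\|^2$. We have
$$\|x_n-u(t_{n+1})\|^2=\Psi_n+2\int_{t_n}^{t_{n+1}}\langle u(s)+\nu(s),x_n-u(s)\rangle\,ds .$$
So (2.3) with $x'=u(t_{n+1})$ gives
$$\Psi_{n+1}\le e^{-2\tau_n}\Psi_n+2I_n+E_n,\qquad I_n=\int_{t_n}^{t_{n+1}}\langle\nu(s),x_n-u(s)\rangle_+\,ds,$$
with $E_n$ negligible. By (2.6), it suffices to show that $I_n$ is negligible.

Let
$$h_r(s)=\sup\{\langle\nu(s),x-u(s)\rangle:x\in B,\ \rho(x)\le r\}\ge0 .$$
This function is measurable, because the support function of a bounded set is continuous. For almost every $s$ we have $\nu(s)\in N_\Omega(u(s))$, and then $h_r(s)\to0$ as $r\to0$ by Lemma 2.1(iii).

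Lemma 2.2 gives $\|\nu(s)+p\|+\|u(s)-p\|\le Ke^{-s}$. Hence $h_r(s)\le h(r)+Ke^{-s}$, with $h$ as in (2.7). By dominated convergence,
$$J(r):=\int_0^\infty(h_r(s)-h(r))_+\,ds\to0\qquad(r\to0).$$
The integrand in $I_n$ is at most $h_r(s)+K\rho(x_n)/r$. By Lemma 2.5(iv), $\limsup_{|\alpha|\to0}\Sigma(I)\le Kh(r)+J(r)$. Let $r\to0$.

(ii) Fix $N$, and restart the iteration at time $N$ from $\bar z$. By (i), the restarted sequence has weak limit $U_\Omega(t-t_N)\bar z+o(1)$, and $t_N=o(1)$. Its distance to the original sequence never exceeds $\|x_N-\bar z\|=\|\bar x_N-\bar z\|+o(1)$. Let $N\to\infty$. $\square$

We turn to sharpness. From now on $S=I$ and $C=\mathcal H_1$, while $\lambda>0$ and the sequences in (1.2) are given. Fix a unit vector $\mathbf e_0$ and put $p=a\mathbf e_0$ with $a>0$. Given unit vectors $\mathbf n_0=\mathbf e_0,\mathbf n_1,\mathbf n_2,\dots$, let
$$H_j=\{x:\langle\mathbf n_j,x-p\rangle\ge0\},\qquad\Gamma_j=H_0\cap\dots\cap H_j .$$
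For weights $\kappa_j>0$ with $\lambda\sum\kappa_j^2\le1$, consider the SFP with
$$\mathcal H_2=\ell^2,\qquad Ax=(\kappa_j\langle\mathbf n_j,x\rangle)_{j\ge0},\qquad Q=Ap+\ell^2_+ .\tag{3.7}$$
Then $\lambda\|A\|^2\le1$, the solution set is $\bigcap_jH_j$, and
$$\nabla f(x)=\sum_j\kappa_j^2(x-P_{H_j}x).$$
The point $p$ has minimum norm in $\Gamma$ and in every $\Gamma_j$. The *$j$th truncation* is the problem obtained by discarding all indices greater than $j$.

If the weights decrease very quickly, the algorithm deals with the half-spaces one at a time. The next definition and lemma make this precise.

**Definition 3.5.** An *itinerary* consists of points $w_j\in\Gamma_j$ $(j\ge0)$ and durations $\ell_j\ge0$ $(j\ge1)$ such that
$$w_j':=P_{H_j}w_{j-1}\in\Gamma_j,\qquad w_j=U_{\Gamma_j}(\ell_j)w_j' .$$

**Lemma 3.6.** *Let $(w_j^k,\ell_j^k)$, $k\ge0$, be itineraries with a common starting point $x_0$, and suppose that $w_j^k\rightharpoonup w^k$ as $j\to\infty$. Let $J_k=\{j:\ell_j^k>0\}$. Assume that $J_0=\emptyset$ and that $J_1,J_2,\dots$ are nonempty, finite and pairwise disjoint.*

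*For every $\eta>0$ there are weights in (3.7) and schedules $\alpha^k$, with $\alpha^0=0$ and $|\alpha^k|\to0$, such that*
$$\|z(\alpha^k)-w^k\|\le\eta\qquad(k\ge0).$$
*Each $\alpha^k$ has mass $\sum_j\ell_j^k$ and is a sum of $\#J_k$ step schedules.*

*Proof.* All itineraries lie in $B$. Suppose that $\lambda\sum\kappa_i^2\le1$ and $\lambda\varepsilon,\lambda\varepsilon'\le1/2$. Replacing the problem by its $j$th truncation and $\varepsilon$ by $\varepsilon'$ changes $T_n^\varepsilon$ on $B$ by at most
$$K\Big(|\varepsilon-\varepsilon'|+\sum_{i>j}\kappa_i^2\Big),\tag{3.8}$$
where $K$ depends only on $B$ and $\lambda$.

Put $\eta_j=2^{-j-2}\eta$, $N_0=0$ and $\lambda\kappa_0^2=1/2$. For $j=1,2,\dots$ we make three choices.

First, choose $\kappa_j>0$ with $\lambda\kappa_j^2\le2^{-j-1}$ and $KN_{j-1}\kappa_j^2\le\eta_j$.

Second, run the unregularized iteration for the $j$th truncation from $w_{j-1}^k$, starting at time $N_{j-1}$. The segment from this point to $P_{H_j}w_{j-1}^k$ lies in $\Gamma_{j-1}$, so only the $j$th constraint acts on it. Each step stays on the segment and multiplies the distance to $H_j$ by a factor in $[0,1-(1-\sigma_n)\lambda\kappa_j^2]$. The iterates therefore converge to $P_{H_j}w_{j-1}^k$. Since $w_{j-1}^k=w_{j-1}^0$ for all but finitely many $k$, there is a time $N_j'>N_{j-1}$ at which all these runs are within $\eta_j$ of their limits.

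Third, if $j$ lies in no $J_k$, put $N_j=N_j'$. If $j\in J_k$, take $N_j>N_j'$ and define $\varepsilon_j$ by
$$\varepsilon_j\sum_{n<N_j}\lambda(1-\sigma_n)(1+\beta_n)=\ell_j^k .$$
As $N_j\to\infty$, we have $\varepsilon_j\to0$, and the mass carried by $[N_j',N_j)$ tends to $\ell_j^k$. Run the iteration for the $j$th truncation over $[N_j',N_j)$ with parameter $\varepsilon_j$, starting from $P_{H_j}w_{j-1}^k$. By Proposition 3.4(i), for large $N_j$ it ends within $\eta_j$ of $w_j^k$. Choose such an $N_j$ for which also $\lambda\varepsilon_j\le2^{-j-1}$ and $K\varepsilon_jN_j'\le\eta_j$. For every other itinerary, the point $w_j=w_j'\in\Gamma_j$ is stationary under the unregularized truncated iteration.

Now put
$$\alpha^k=\sum_{j\in J_k}\varepsilon_j\mathbf 1_{[0,N_j)} .$$
This schedule has the required mass, $\lambda|\alpha^k|\le1/2$, and $|\alpha^k|\to0$.

Compare the true iterates for $\alpha^k$ with the concatenation of the runs above. By nonexpansiveness the errors add up. Restarting at the times $N_j'$ and $N_j$ costs at most $2\sum\eta_j$. By (3.8), truncation costs at most $\sum KN_{j-1}\kappa_j^2$, and omitting $\varepsilon_j$ before time $N_j'$ costs at most $\sum K\varepsilon_jN_j'$. Hence
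$$\|x_{N_j}-w_j^k\|\le4\sum_{i\ge1}\eta_i=\eta$$
for every $j$. Pass to the weak limit. $\square$

In the examples, the unregularized iterates carry a long vector through infinitely many orthogonal directions. At each stage they lie on an axis through $p$. Regularization pulls the iterate off this axis, on the side of the origin. Later constraints rotate it about the axis to the opposite side, while leaving the unregularized iterate in place.

**Theorem 3.7.** *Let $a,\Delta,t,\eta>0$ and $q=e^{-t}$, and evaluate (3.1) and (3.5) at $m=a\Delta$. There exist an SFP of the form (3.7) in a separable infinite-dimensional space, a starting point $x_0$, and finitely supported nonincreasing schedules $\alpha^k$ of mass $t$, such that $|\alpha^k|\to0$ and*
$$p=a\mathbf e_0,\qquad\|\bar z-(a+\Delta)\mathbf e_0\|\le\eta,\qquad\|z(\alpha^k)-(a+q\Delta+R(t))\mathbf e_0\|\le\eta\quad(k\ge1).$$
*The same statement holds with step schedules if $R(t)$ is replaced by $R_0(t)$.*

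*Proof.* Put $s=e^t-1$.

**Step 1.** We choose the scalar data.

Consider a partition $0=s_0<\dots<s_M=s$ and numbers $1>\chi_1>\dots>\chi_M>0$ such that
$$V_i:=a\sum_{l\le i}\chi_l(s_l-s_{l-1})\quad\text{satisfies}\quad\chi_iV_i<\Delta\qquad(1\le i\le M).\tag{3.9}$$
We claim that $qV_M$ can be made arbitrarily close to $R(t)$. Let
$$V_*(v)=\begin{cases}av,&0\le v\le\Delta/a,\\ \sqrt{2a\Delta v-\Delta^2},&v>\Delta/a.\end{cases}$$
This function is concave and continuously differentiable, with $0<V_*'\le a$, $V_*V_*'\le a\Delta$ and $qV_*(s)=R(t)$. Take $M\geq 2$, $s_i=is/M$ and $\chi_i=(1-1/M)V_*'(s_i)/a$. Then $V_i\le V_*(s_i)$, so (3.9) holds, and $V_M\to V_*(s)$ as $M\to\infty$. Merging consecutive intervals with equal $\chi_i$ makes these numbers strictly decreasing.

With $M=1$, let $\chi_1$ increase to $\min\{1,\sqrt{\Delta/(as)}\}$. Then (3.9) holds and $qV_1\to R_0(t)$.

Fix data satisfying (3.9). By Lemma 3.6, it suffices to construct itineraries with $w^0=p+\Delta\mathbf e_0$ such that, for $k\ge1$, itinerary $k$ has $M$ positive durations of sum $t$ and $w^k$ is as close as we wish to $p+q(\Delta+V_M)\mathbf e_0$, uniformly in $k$.

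**Step 2.** We define the half-spaces.

Given an orthonormal pair $(\mathbf b,\mathbf b')$, put $\mathbf r(\phi)=\cos\phi\,\mathbf b+\sin\phi\,\mathbf b'$. Given angles $0=\phi_0<\dots<\phi_N\le\pi$ with gaps less than $\pi/2$, the corresponding *fan* is the list of half-spaces
$$\{x:\langle\mathbf r'(\phi_i),x-p\rangle\ge0\},\qquad i=1,\dots,N .$$
Suppose that the component of $x-p$ in the plane of the pair is $\varrho\,\mathbf r(\phi)$, with $\varrho\ge0$ and $0\le\phi\le\pi$. Since $\langle\mathbf r'(\phi_i),\mathbf r(\phi)\rangle=\sin(\phi-\phi_i)$, we have two rules.

(F1) If $\phi\ge\phi_i$, then $x$ lies in the $i$th half-space.

(F2) If $\phi=\phi_{i-1}$, projection onto the $i$th half-space changes this component to $\varrho\cos(\phi_i-\phi_{i-1})\,\mathbf r(\phi_i)$ and changes nothing else.

For a fixed final angle, the product of the cosines in (F2) tends to $1$ as the largest gap tends to zero.

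Let $\mathcal H_1$ have the orthonormal basis $\mathbf e_0,\mathbf e_1,\mathbf v_1,\mathbf e_2,\mathbf v_2,\dots$, and let $D$ be large. Choose integers $M_k\ge2$ so large that the numbers
$$d_1=2D,\qquad d_{k+1}=d_k\cos^{M_k}\big(\pi/(2M_k)\big)$$
are all at least $D$. Put $\psi_k=\arctan(\Delta/d_k)$ and
$$\mathbf g_k=\sin\psi_k\,\mathbf e_0+\cos\psi_k\,\mathbf e_k,\qquad\mathbf h_k=\cos\psi_k\,\mathbf e_0-\sin\psi_k\,\mathbf e_k .$$
Fix a fine partition of $[0,\pi]$ containing all the angles $\arccos\chi_i$. Let $\Pi$ be the product of the cosines of its gaps.

*Stage $k$* consists of two fans. The first, $F_k$, uses the pair $(-\mathbf h_k,\mathbf v_k)$ and this partition. The second, $F_k'$, uses the pair $(\mathbf e_k,\mathbf e_{k+1})$ and the partition of $[0,\pi/2]$ into $M_k$ equal parts. List the half-spaces in the order $H_0,F_1,F_1',F_2,F_2',\dots$, and put
$$x_0=p+\Delta\mathbf e_0+d_1\mathbf e_1 .$$
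Every normal listed before stage $k$ is orthogonal to $\mathbf v_k$ and $\mathbf e_{k+1}$, and has nonnegative coordinates along $\mathbf e_0$ and $\mathbf e_k$. This gives a third rule.

(F3) If $x-p\in\mathrm{span}\{\mathbf e_0,\mathbf e_k,\mathbf v_k,\mathbf e_{k+1}\}$ has nonnegative coordinates along $\mathbf e_0$ and $\mathbf e_k$, then $x$ lies in every half-space listed before stage $k$.

**Step 3.** We describe the motion when all durations are zero.

Consider a point
$$w=p+\xi\mathbf e_0+\zeta\mathbf e_k,\qquad\zeta>0,\quad\xi\ge\Delta\zeta/d_k .\tag{3.10}$$
The last inequality says that $\langle w-p,\mathbf h_k\rangle\ge0$. By (F1) with $\phi=\pi$, the point $w$ lies in all half-spaces of $F_k$.

The successive projections in $F_k'$ carry $w$ to $p+\xi\mathbf e_0+\zeta(d_{k+1}/d_k)\mathbf e_{k+1}$. Along the way, the $\mathbf e_0$-coordinate is constant, the $\mathbf e_k$-coordinate stays in $[0,\zeta]$, and the $\mathbf v_k$-coordinate is zero. So the half-spaces of $F_k$ remain satisfied, and all other previously listed ones hold by (F1) and (F3).

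The resulting point has the form (3.10) for $k+1$. By induction, $w$ continues as an itinerary with zero durations, and its weak limit is $p+\xi\mathbf e_0$. Starting from $x_0$, we obtain itinerary $0$. It enters stage $k$ at $p+\Delta\mathbf e_0+d_k\mathbf e_k$, and $w^0=p+\Delta\mathbf e_0$.

**Step 4.** We construct itinerary $k\ge1$.

It agrees with itinerary $0$ before stage $k$. To the half-space of $F_k$ with angle $\arccos\chi_i$ we assign the duration $\log\frac{1+s_i}{1+s_{i-1}}$. All other durations are zero, so their sum is $t$.

Write $\psi=\psi_k$ and $\mathbf r(\phi)=-\cos\phi\,\mathbf h_k+\sin\phi\,\mathbf v_k$. We claim that during $F_k$, when the current angle is $\phi$ and the elapsed duration is $\log(1+v)$, the position is
$$w=p+\frac1{1+v}\Big[\Big(\sqrt{\Delta^2+d_k^2}-va\sin\psi\Big)\mathbf g_k+V\,\mathbf r(\phi)\Big].\tag{3.11}$$
Here $V$ starts at $0$, is multiplied by the cosine of the gap at each projection, and satisfies $dV/dv=a\chi_i\cos\psi$ during the $i$th positive duration.

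We first check that these points satisfy all half-spaces listed so far. The rules for $V$ give $0\le V\le V_M$ and $V\cos\phi\le\max_i\chi_iV_i<\Delta$. Moreover,
$$
\begin{aligned}
(1+v)\langle w-p,\mathbf e_0\rangle&=\Delta-va\sin^2\psi-V\cos\phi\cos\psi,\\
(1+v)\langle w-p,\mathbf e_k\rangle&=d_k-va\sin\psi\cos\psi+V\cos\phi\sin\psi .
\end{aligned}\tag{3.12}
$$
Since $d_k\ge D$ and $\psi\le\Delta/D$, both expressions are positive for large $D$, uniformly in $k$. Now (F1) and (F3) apply.

The projections act as claimed by (F2). During a positive duration we have $\cos\phi=\chi_i$. Differentiate (3.11) with respect to $\log(1+v)$ and use
$$p=a\sin\psi\,\mathbf g_k+a\cos\psi\,\big(-\cos\phi\,\mathbf r(\phi)+\sin\phi\,\mathbf r'(\phi)\big).$$
The result is
$$\dot w+w=a\cos\psi\sin\phi\;\mathbf r'(\phi).$$
The point $w$ lies on the boundary of the current half-space $H_j$, whose inner normal is $\mathbf r'(\phi)$. Hence $-\dot w-w\in N_{\Gamma_j}(w)$. By uniqueness in Lemma 2.2, this curve is the required flow. The claim is proved.

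At the end of $F_k$ we have $v=s$, $\phi=\pi$, $\mathbf r(\pi)=\mathbf h_k$ and $\Pi V_M\cos\psi\le V\le V_M$. The position then has the form (3.10). By Step 3 and (3.12), the itinerary continues and has weak limit
$$w^k=p+q\big(\Delta-sa\sin^2\psi+V\cos\psi\big)\mathbf e_0 .$$
As $D\to\infty$ and $\Pi\to1$, this tends to $p+q(\Delta+V_M)\mathbf e_0$ uniformly in $k$. Lemma 3.6 completes the proof, since a finite sum of step schedules is finitely supported and nonincreasing. $\square$

**Corollary 3.8.** *For every $t>0$, the factor $(2-q^2)/(2-q)$ in Corollary 3.2 is best possible over all Hilbert space problems. The constant $4-2\sqrt2$ there and the constant $9/8$ in Theorem 3.3 are also best possible.*

*Proof.* Take $\Delta=q(1-q)/(2-q)$ and $a=1-\Delta$ in Theorem 3.7. The second case of (3.1) applies, and equality holds in (3.4). Thus
$$a+\Delta=1,\qquad a+q\Delta+R(t)=\frac{2-q^2}{2-q}.$$
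Let $\eta\to0$. The choice $q=2-\sqrt2$ gives $4-2\sqrt2$.

For step schedules take $a=3$, $\Delta=1$ and $q=3/4$. Then $a+\Delta=4$ and $a+q\Delta+R_0(t)=9/2$. $\square$

**Remarks 3.9.** We close by relating these results to earlier work and indicating their limits.

(a) Theorem 3.1 locates the limit that [11, Theorem 3.6] leaves unspecified. It gives
$$\|z(\alpha)-p\|\le q\|\bar z-p\|+\sqrt{2q(1-q)\|p\|\,\|\bar z-p\|}+o(1).$$
So $z(\alpha)\to p$ when $|\alpha|\to0$ and the mass tends to infinity, which links the summable regime to the minimum-norm regime. Letting $\Delta/a\to0$ in Theorem 3.7 shows that no universal constant multiple of $\|\bar z-p\|$ can replace the first two terms. If $m=0$, for instance if $\Omega$ is affine or contains $0$, then $z(\alpha)=q\bar z+(1-q)p+o(1)$.

(b) For superiorized projection methods under bounded regularity, Censor and Zaslavski [14] prove that either the limit is optimal or the iterates are eventually strictly Fejér monotone. Censor and Levy [13] approach the guarantee question through concentration of measure. A necessary condition for a guarantee appears in [4], and sufficient conditions for string-averaging methods appear in [3]. In the planar example of [1, Section 2.1], a first perturbation of fixed size spoils the limit. In Theorem 3.7 the loss persists on a fixed problem as the perturbations tend uniformly to zero, and its worst size is determined exactly.

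(c) In [6], gradient flow in $\mathbb R^d$ with small weight decay first reaches the unregularized limit and then decreases the norm along a manifold of minimizers. Product formulas for nonlinear semigroups [17, 18] are related in spirit. We claim no novelty for this mechanism, which underlies Proposition 3.4. Theorem 3.7 shows that the conclusion of Proposition 3.4(ii) fails without norm convergence.

(d) The use of (2.1) reflects the fact that nonexpansive mappings are nearly affine where they are nearly isometric. This is familiar from nonlinear ergodic theory [8]. Slow rotation through orthogonal directions, as in the fans $F_k'$, goes back to Genel and Lindenstrauss [15], Baillon [2] and Hundal [16]. The additional ingredient here is the fans $F_k$, interlaced with the regularization.

(e) The term $o(1)$ cannot be omitted. For the CQ algorithm with $C=\mathbb R$, $Q=(-\infty,0]$, $A=I$ and $\lambda=x_0=1$, one has $\bar z=0$ but $z(\alpha)=-\alpha_0\prod_{n\ge1}(1-\alpha_n)$. This term depends on the problem, and we give no rate for it. Our nearly extremal examples have large $\|x_0\|$. We have not determined the best constant for $x_0=0$, or for other restricted families of schedules such as geometric ones.
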